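\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathbb Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\title{A dichotomy in the ergodic theorem for bounded $U$-statistics of order two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how the ergodic theorem for a $U$-statistic of order two with a bounded Borel kernel can fail among the stationary ergodic sequences with a given marginal. The classical counterexample is a kernel equal to $1$ along the orbits of a transformation and to $0$ almost everywhere. We prove that every failing kernel reproduces this behaviour on a suitable sequence, after averaging over blocks and up to an arbitrarily small error in $L^1$. Under a uniform entropy bound, satisfied by Vapnik--Chervonenkis kernels and by positive semidefinite kernels, there is no error term: the theorem holds if and only if the kernel omits one configuration, modelled on the relation $s-t\in\Q$. Consequently, such a kernel obeys the ergodic theorem for every marginal as soon as its sections are of Baire class one. Examples show that the entropy bound cannot be omitted.
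\end{abstract}
\maketitle

\section{Introduction}

Let $F$ be a probability measure on a Polish space $S$. Throughout, a \emph{kernel} is a bounded symmetric Borel function $h\colon S\times S\to\R$. We say that $h$ \emph{obeys the ergodic theorem for $F$} if
\begin{equation}\label{eq:erg}
U_n=\frac1{\binom n2}\sum_{1\leq i<j\leq n}h(X_i,X_j)\longrightarrow\theta=\iint h(x,y)\,dF(x)\,dF(y)
\end{equation}
almost surely, for every stationary ergodic sequence $(X_i)$ with marginal $F$. Our purpose is to find out which kernels have this property.

For independent data, \eqref{eq:erg} is Hoeffding's theorem \cite{Ho}. Aaronson et al.\ \cite{A} proved it for ergodic data when $h$ is $F\times F$-almost everywhere continuous, when $F$ is discrete, and when the sequence is weakly Bernoulli. Other sufficient conditions, for various modes of convergence and also for unbounded kernels, were given by Arcones \cite{Ar}, Borovkova, Burton and Dehling \cite{BBD}, Denker and Gordin \cite{DG}, Dehling, Giraudo and Voln\'y \cite{DGV} and Giraudo \cite{G}.

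Some condition is needed. In Example 4.1 of \cite{A}, the data are $X_i=T^ix$ and the kernel is the indicator of the pairs $(x,T^kx)$, so that $U_n=1$ while $\theta=0$. Dehling, Giraudo and Voln\'y \cite{DGV} kept only some of the lags $k$ and obtained a bounded kernel for which $U_n$ diverges. Both kernels are made from the orbits of the transformation that generates the data. Both vanish almost everywhere, so no condition on the class of $h$ in $L^1(F\times F)$ can detect them. Are there failures of a different nature? Our two theorems say in what sense there are none.

Theorem~\ref{thm:general} concerns all bounded kernels. It states that $h$ fails to obey the ergodic theorem if and only if, on suitable ergodic sequences of blocks, the block average of $h$ is close in $L^1$ to a constant $b\neq\theta$ at every lag, and close to $\theta$ on independent blocks.

The main result, Theorem~\ref{thm:tame}, concerns kernels whose sections satisfy a uniform entropy bound. We call them tame. They include the kernels of Vapnik--Chervonenkis type and all bounded positive semidefinite kernels. A tame kernel fails to obey the ergodic theorem for $F$ if and only if, possibly after a change of sign, there are numbers $a<b$ and Borel maps $\varphi,\psi\colon\R/\Z\to S$, with distributions bounded by a multiple of $F$, such that
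\begin{equation}\label{eq:vitali}
\begin{aligned}
h(\varphi(s),\psi(t))&\leq a&&\text{for almost all }(s,t),\\
\tfrac12\big[h(\varphi(s),\psi(s+q))+h(\varphi(s+q),\psi(s))\big]&\geq b&&\text{for almost all $s$ and all nonzero }q\in\Q/\Z.
\end{aligned}
\end{equation}
In this sense $\ind_\Q(s-t)$ is the only tame counterexample. The content of the theorem is that a small deviation of an average, seen only along a random subsequence, forces a deviation at \emph{every} pair of indices of another sequence. The form of the statement was suggested by the Glimm--Effros dichotomy of Harrington, Kechris and Louveau \cite{HKL} for equivalence relations, but no transitivity is assumed here.

We deduce that a tame kernel with sections of Baire class one obeys the ergodic theorem for every $F$, however large its set of discontinuities may be. The closest earlier results are the uniform ergodic theorems of Adams and Nobel \cite{AN1,AN2} and van Handel \cite{vH}. They require a countable or pointwise separable class of functions, an assumption which excludes orbit kernels from the start. Theorem~\ref{thm:tame} describes what happens to \eqref{eq:erg} without it.

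The examples of the last section show that neither the error term nor the averaging can be removed for general kernels. We do not treat unbounded kernels or higher orders.

\section{A necessary and sufficient condition for bounded kernels}\label{sec:general}

For $z,z'\in S^k$, let $h_k(z,z')=k^{-2}\sum_{u,v=1}^kh(z_u,z'_v)$.

\begin{Theorem}\label{thm:general}
A kernel $h$ fails to obey the ergodic theorem for $F$ if and only if there is a number $b\neq\theta$ with the following property. For every $\eps>0$, there are $k\geq1$ and a stationary ergodic sequence $(Z_i)$ in $S^k$ such that each coordinate of $Z_0$ has law $F$ and
\[
\E|h_k(Z_0,Z')-\theta|\leq\eps,\qquad \sup_{i\neq j}\E|h_k(Z_i,Z_j)-b|\leq\eps,
\]
where $Z'$ is an independent copy of $Z_0$.
\end{Theorem}

We first develop a way of rearranging a sequence for which \eqref{eq:erg} fails. It will serve again in Section~\ref{sec:tame}.

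\subsection{Limit densities along orbits}\label{sec:setting}

A \emph{system} is an ergodic measure preserving homeomorphism of a compact metric probability space. Every invertible ergodic transformation of a standard probability space has such a model. Factor maps are only required to be measurable, extensions are always ergodic, and we write $T$ and $\mu$ for the transformation and the measure of any system.

Suppose that $|h|\leq1$ and that \eqref{eq:erg} fails for $X_i=X\circ T^i$, defined on a system $\Omega$. Periodic sequences satisfy \eqref{eq:erg}, so $\mu$ has no atoms and almost all orbits are infinite. The upper and lower limits of $U_n$ are invariant, hence constant. Replacing $h$ by $-h$ if necessary, we assume that
\[
b_0:=\limsup_nU_n>\theta.
\]
Let $\tau_l$ be the first $n>l$ such that $|U_n-b_0|<1/l$.

Let $\Xi$ be $\Omega$ or an extension of $\Omega$. We lift $X$ and $\tau_l$ to $\Xi$ and write $h(\xi,\xi')$ for $h(X(\xi),X(\xi'))$. Let $\lambda_l$ be the law of $(T^i\xi,T^j\xi)$, where $\xi$ has law $\mu$ and, given $\xi$, the indices $i,j$ are independent and uniform on $\{1,\dots,\tau_l(\xi)\}$. Then
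\begin{equation}\label{eq:lambda}
\int h\,d\lambda_l\to b_0,\qquad\lambda_l(P\times Q)\to\mu(P)\mu(Q),\qquad\|(T^u\times T^v)_*\lambda_l-\lambda_l\|_{TV}\to0
\end{equation}
for all Borel sets $P,Q$ and all $u,v\in\Z$. The second assertion follows from Birkhoff's theorem.

Fix a free ultrafilter $\mathcal U$ on $\N$. For a bounded Borel function $f$ on $\Xi^2$, define $f^*\in L^\infty(\mu^2)$ by
\[
\int_{P\times Q}f^*\,d\mu^2=\lim_{l\to\mathcal U}\int_{P\times Q}f\,d\lambda_l.
\]
It exists because, by \eqref{eq:lambda}, $|\lim_{\mathcal U}\int fg\,d\lambda_l|\leq\sup|f|\cdot\|g\|_{L^1(\mu^2)}$ for every linear combination $g$ of indicators of rectangles. The map $f\mapsto f^*$ is linear and positive, $1^*=1$, and
\begin{equation}\label{eq:star}
\int h^*d\mu^2=b_0,\qquad(\ind_{P\times Q}f)^*=\ind_{P\times Q}f^*,\qquad\big(f\circ(T^u\times T^v)\big)^*=f^*\circ(T^u\times T^v).
\end{equation}

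In the manner of Furstenberg's correspondence principle \cite{Fu}, put $\Y=[-1,1]^{\Z^2}$ and
\[
\mathbf h(\xi,\xi')=\big(h(T^u\xi,T^v\xi')\big)_{u,v\in\Z}\in\Y.
\]
Let $\rho$ be the weak limit along $\mathcal U$, on the compact space $\Omega^2\times\Y$, of the law of $(\omega,\omega',\mathbf h(\omega,\omega'))$ under $\lambda_l$. We denote the last coordinate by $y$. By \eqref{eq:lambda}, $\rho$ is invariant under the natural action of $\Z^2$, and it projects onto $\mu^2$, which is ergodic for this action. Testing against products of continuous functions of $\omega$ and of $\omega'$, we obtain on $\Omega^2$
\begin{equation}\label{eq:rho}
(\Phi\circ\mathbf h)^*=\E_\rho[\Phi(y)\mid\omega,\omega'],\qquad(\ind_O\circ\mathbf h)^*\geq\rho(y\in O\mid\omega,\omega')
\end{equation}
for continuous $\Phi$ and open $O\subset\Y$. The inequality follows by letting $\Phi$ increase to $\ind_O$.

\subsection{Gluing pieces of orbits}

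For $t\in\Z^N$ with $t_1=0$, let $T^t\xi=(T^{t_1}\xi,\dots,T^{t_N}\xi)$. An \emph{orbit measure} on $\Xi^N$ is a finite measure of the form $\sum_t(T^t)_*(g_t\mu)$ with $g_t\geq0$. Equivalently, it is carried by tuples lying on one orbit, and its one-dimensional marginals are absolutely continuous with respect to $\mu$. For instance, $\lambda_l$ is an orbit measure. For bounded Borel $f$ on $\Xi^N\times\Xi^N$, we set
\[
f^*(T^t\xi,T^{t'}\xi')=\big(f\circ(T^t\times T^{t'})\big)^*(\xi,\xi').
\]
This defines $f^*$ almost everywhere for any product of two orbit measures.

\begin{Lemma}\label{lem:coupling}
Let $\alpha,\beta$ be orbit probability measures on $\Xi^N$ and let $\Gamma\subset\Xi^N\times\Xi^N$ be Borel. There is an orbit measure $\gamma$ on $\Xi^{2N}$ with marginals $\alpha$ and $\beta$ such that
\[
\gamma(\Gamma^c)^2\leq(\alpha\times\beta)(\ind_\Gamma^*=0).
\]
\end{Lemma}

\begin{proof}
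Let $\alpha',\beta'$ be orbit measures with $(\alpha'\times\beta')(\ind_\Gamma^*>0)>0$. Then there are $t,t'$, $c>0$ and sets $P,Q$ such that $\alpha'\geq c(T^t)_*(\mu|_P)$, $\beta'\geq c(T^{t'})_*(\mu|_Q)$, and the set
\[
E=\{(\xi,\xi')\in P\times Q:(T^t\xi,T^{t'}\xi')\in\Gamma\}
\]
satisfies $\lambda_l(E)>0$ for some $l$. Hence $P'=\{\xi:(\xi,T^d\xi)\in E\}$ has positive measure for some $d\in\Z$. The image of $c\mu|_{P'}$ under $\xi\mapsto(T^t\xi,T^{t'}T^d\xi)$ is a nonzero orbit measure carried by $\Gamma$, with marginals at most $\alpha'$ and $\beta'$.

Now choose successively orbit measures carried by $\Gamma$ whose marginals are bounded by what remains of $\alpha$ and $\beta$, each with at least half of the supremum of the possible masses. These masses tend to $0$. By the first paragraph, the final remainders $\alpha',\beta'$ satisfy $(\alpha'\times\beta')(\ind_\Gamma^*>0)=0$. They have the same mass $m$, so $m^2\leq(\alpha\times\beta)(\ind_\Gamma^*=0)$. The same procedure with the whole space in place of $\Gamma$ couples $\alpha'$ and $\beta'$ completely. Let $\gamma$ be the sum of all the measures chosen.
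\end{proof}

The next construction is a form of cutting and stacking, for which we refer to \cite{Sh}.

\begin{Proposition}\label{prop:glue}
Let $\nu_0$ be an orbit probability measure on $\Lambda=\Xi^k$, let $e\colon\Lambda^2\to[0,1]$ be symmetric and Borel, and let $\delta\geq0$. For $z,z'\in\Lambda^N$ put $\bar e(z,z')=N^{-2}\sum_{i,j}e(z_i,z'_j)$, and let $\Gamma_N=\{\bar e\leq\delta\}$. Suppose that
\begin{equation}\label{eq:hyp}
(\nu\times\nu)(\ind_{\Gamma_N}^*=0)\leq\delta^2
\end{equation}
for every $N$ and every orbit measure $\nu$ on $\Lambda^N$ whose $N$ marginals equal $\nu_0$. Then there is a stationary ergodic sequence $(Z_i)$ with marginal $\nu_0$ such that $\E e(Z_i,Z_j)\leq2\delta$ for all $i\neq j$.
\end{Proposition}

\begin{proof}
Fix a countable algebra generating the Borel sets of $\Lambda$. Let $f_1,f_2,\dots$ be the indicators of the finite products of its members, and let $w_r$ be the number of arguments of $f_r$. On $\Lambda^{2^n}$, put
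\[
g_{r,n}(z)=2^{-n}\sum_{0\leq i\leq2^n-w_r}f_r(z_{i+1},\dots,z_{i+w_r}).
\]
Let $G_n$ be the group of permutations of $\{1,\dots,2^n\}$ which map dyadic intervals onto dyadic intervals, and let $\tilde g_{r,n}$ be the average of $g_{r,n}$ over $G_n$.

\emph{First step: the blocks.} We construct $G_n$-invariant orbit measures $\nu_n$ on $\Lambda^{2^n}$ such that both halves of a block with law $\nu_{n+1}$ have law $\nu_n$. Given $\nu_n$, take a finite partition of $\Lambda^{2^n}$ on whose cells the functions $\tilde g_{r,n}$, $r\leq n$, vary by at most $2^{-n}$. For each pair of cells $C,D$ of positive measure, apply Lemma~\ref{lem:coupling} to $\nu_n(\cdot\mid C)$, $\nu_n(\cdot\mid D)$ and $\Gamma_{2^n}$. Mix the results with weights $\nu_n(C)\nu_n(D)$. We obtain a coupling $\gamma$ of $\nu_n$ with itself under which the cells of the two halves are independent. By \eqref{eq:hyp} and Jensen's inequality, $\gamma(\Gamma_{2^n}^c)\leq\delta$, so $\int\bar e\,d\gamma\leq2\delta$. Let $\nu_{n+1}$ be the average of $\gamma$ over $G_{n+1}$.

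The group $G_{n+1}$ is transitive on pairs of positions in opposite halves. Considering the smallest dyadic interval containing two positions, we deduce that
\begin{equation}\label{eq:pairs}
\int e(z_i,z_j)\,d\nu_n(z)\leq2\delta\qquad\text{for all $n$ and all }i\neq j.
\end{equation}
For $n\geq r$, the covariance under $\nu_{n+1}$ of the values of $g_{r,n}$ on the two halves equals the corresponding covariance for $\tilde g_{r,n}$ under $\gamma$, which is $O(2^{-n})$. Moreover, $g_{r,n+1}$ differs from the mean of these two values by at most $w_r2^{-n}$. Thus the variance $v_{r,n}$ of $g_{r,n}$ under $\nu_n$ satisfies $v_{r,n+1}\leq v_{r,n}/2+O(w_r2^{-n})$, and it tends to $0$.

\emph{Second step: the sequence.} Let $\mathbb P_n$ be the stationary law obtained by concatenating independent blocks with law $\nu_n$ and shifting by an independent uniform element of $\{1,\dots,2^n\}$. For $n'\geq n$, a sequence with law $\mathbb P_{n'}$ is also a uniformly shifted concatenation of blocks with law $\nu_n$. Hence $\mathbb P_n$ and $\mathbb P_{n'}$ differ by at most $w2^{-n}$ on any event depending on $w$ consecutive terms. The finite-dimensional laws therefore converge in total variation to those of a stationary sequence $(Z_i)$ with marginal $\nu_0$, and \eqref{eq:pairs} gives $\E e(Z_i,Z_j)\leq2\delta$.

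Cutting into blocks of length $2^n$ under $\mathbb P_{n'}$ and letting $n'\to\infty$, we find
\[
\limsup_{L\to\infty}\E\Big|\frac1L\sum_{i=1}^Lf_r(Z_{i+1},\dots,Z_{i+w_r})-\int g_{r,n}\,d\nu_n\Big|\leq\sqrt{v_{r,n}}+w_r2^{-n}.
\]
Since $n$ is arbitrary, the limit of the ergodic averages of each $f_r$ is constant. So $(Z_i)$ is ergodic.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Suppose that the condition holds, and take $\eps<|b-\theta|$. Let $X_i$ be a coordinate of $Z_i$ chosen uniformly and independently for each $i$. The product of an ergodic system and a Bernoulli shift is ergodic, so $(X_i)$ is ergodic. It has marginal $F$, and $|\E U_n-b|\leq\eps$ for all $n$. Hence \eqref{eq:erg} fails.

Conversely, take the setting of Subsection~\ref{sec:setting} with $\Xi=\Omega$. By the mean ergodic theorem, $A_k=k^{-2}\sum_{0\leq u,v<k}y_{uv}$ converges in $L^1(\rho)$ to an invariant function $A$ with mean $b_0$. Let $b$ be its essential supremum, so that $b>\theta$. Fix $\delta>0$ and put $\rho'=\rho(\cdot\mid A>b-\delta^3)$. This measure is invariant. Its projection on $\Omega^2$ is invariant and absolutely continuous, hence equal to $\mu^2$. Put
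\[
e'(\omega,\omega')=\tfrac12\E_{\rho'}\big[|A_k-b|\bigm|\omega,\omega'\big].
\]
Let $\nu_0$ be the law of $(\omega,T\omega,\dots,T^{k-1}\omega)$ and let $e=\frac12|h_k-b|$. For $k$ large, we have $\int e'd\mu^2\leq\delta^3$ and, by the mean ergodic theorem on $\Omega^2$, $\int|h_k-\theta|\,d\nu_0^2\leq\delta$.

We check \eqref{eq:hyp}. Let $z$ and $z'$ consist of the blocks starting at $T^{t_i}\omega$ and at $T^{t'_j}\omega'$ respectively. Then $\bar e(z,z')=\Phi(\mathbf h(\omega,\omega'))$, where $\Phi$ is the average of the $N^2$ corresponding shifts of $\frac12|A_k-b|$. By invariance,
\[
\E_{\rho'}[\Phi\mid\omega,\omega']=N^{-2}\sum_{i,j}e'(T^{t_i}\omega,T^{t'_j}\omega')=:\bar e'(z,z').
\]
Where $\bar e'<\delta$, the open set $\{\Phi<\delta\}$ has positive conditional probability under $\rho'$, hence under $\rho$, and \eqref{eq:rho} gives $\ind_{\Gamma_N}^*>0$. Under $\nu$ each block has law $\nu_0$, so $\int\bar e'\,d\nu^2=\int e'd\mu^2\leq\delta^3$. Markov's inequality yields \eqref{eq:hyp}.

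Apply $X$ to each coordinate of the sequence given by Proposition~\ref{prop:glue}. The resulting sequence satisfies the conclusion with $\eps=4\delta$. \qed

\section{The forbidden configuration for tame kernels}\label{sec:tame}

We call $h$ \emph{tame} if for every $\eps>0$ there is an integer $M(\eps)$ such that, for all $n$ and all $y_1,\dots,y_n\in S$, the space $S$ can be split into $M(\eps)$ classes with
\[
\frac1n\sum_{j=1}^n|h(x,y_j)-h(x',y_j)|\leq\eps\qquad\text{whenever $x$ and $x'$ are in the same class.}
\]
This holds when the sections $h(x,\cdot)$ form a Vapnik--Chervonenkis subgraph class \cite[Theorem 2.6.7]{VW}. It also holds for positive semidefinite kernels. Indeed, after scaling, $h(x,y)=\langle v_x,v_y\rangle$ with $\|v_x\|\leq1$ in some Hilbert space. The operator $n^{-1}\sum_jv_{y_j}\otimes v_{y_j}$ has trace at most $1$, so $n^{-1}\sum_j|\langle v,v_{y_j}\rangle|\leq\|\Pi v\|+\eps\|v\|$ for a projection $\Pi$ of rank at most $\eps^{-2}$.

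For $z=(x,y)$ and $z'=(x',y')$ in $S^2$, put
\[
H(z,z')=\tfrac12\big[h(x,y')+h(y,x')\big].
\]

\begin{Theorem}\label{thm:tame}
Let $h$ be a tame kernel and let $F$ be a probability measure on $S$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The kernel $h$ does not obey the ergodic theorem for $F$.
\item For $h$ or for $-h$, there are numbers $a<b$ and a stationary ergodic sequence $Z_i=(X_i,Y_i)$ in $S^2$, whose marginals $F_X,F_Y$ are bounded by a multiple of $F$, such that
\[
h\leq a\quad F_X\times F_Y\text{-almost everywhere},\qquad H(Z_i,Z_j)\geq b\quad\text{almost surely for all }i\neq j.
\]
\item For $h$ or for $-h$, there are numbers $a<b$ and Borel maps $\varphi,\psi\colon\R/\Z\to S$, whose distributions are bounded by a multiple of $F$, such that \eqref{eq:vitali} holds.
\end{enumerate}
\end{Theorem}

One map would not suffice, because $h$ may be the indicator of a bipartite graph. That (ii) implies (i) is a consequence of the following lemma, which does not use tameness.

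\begin{Lemma}\label{lem:polar}
If a kernel $h$ obeys the ergodic theorem for $F$, and $Z_i=(X_i,Y_i)$ is stationary and ergodic with $F_X,F_Y\leq CF$, then
\[
\Delta_n:=\frac1{\binom n2}\sum_{1\leq i<j\leq n}\E H(Z_i,Z_j)-\iint h\,dF_X\,dF_Y\longrightarrow0.
\]
\end{Lemma}

\begin{proof}
Let $c=1/(3C)$ and $p,q\in\{0,c\}$. Independently for each $i$, take $X_i$ with probability $p$, take $Y_i$ with probability $q$, and otherwise draw a new point with law $(F-pF_X-qF_Y)/(1-p-q)$. The resulting sequence is ergodic with marginal $F$. Its $U$-statistic satisfies
\[
\E U_n-\theta=p^2\Delta'_n+q^2\Delta''_n+2pq\Delta_n,
\]
where $\Delta'_n$ and $\Delta''_n$ are the biases of the $U$-statistics of $(X_i)$ and $(Y_i)$. The left hand side tends to $0$. Take successively $(p,q)=(c,0)$, $(0,c)$ and $(c,c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
A sequence as in (ii) is not periodic. Otherwise the law of $Z_0$ would have an atom $z$ with $b\leq H(z,z)\leq a$. By Dye's theorem \cite{Dye,KM}, any two ergodic hyperfinite measure preserving equivalence relations on nonatomic standard probability spaces are isomorphic modulo null sets. This applies to the orbit relation of an invertible ergodic transformation of such a space, and to the relation $s-t\in\Q$ on $\R/\Z$. Hence (ii) and (iii) are equivalent.

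It remains to deduce (ii) from (i). We take the setting of Subsection~\ref{sec:setting} and proceed in four steps.

\emph{First step: making the limit densities stable under extensions.} We borrow the energy argument behind Austin's sated extensions \cite{Au}. Let $(\Phi_r)$ be dense in the unit ball of $C(\Y)$. For an extension $\Xi$ of $\Omega$, put
\[
\mathcal E(\Xi)=\sum_{r\geq1}2^{-r}\|(\Phi_r\circ\mathbf h)^*\|^2_{L^2(\Xi^2)}\leq1.
\]
If $\Xi'$ extends $\Xi$, the function $(\Phi_r\circ\mathbf h)^*$ on $\Xi^2$ is the conditional expectation of the corresponding function on $(\Xi')^2$. So $\mathcal E$ does not decrease under extensions.

Let $\Omega_1=\Omega$, and let $\Omega_{n+1}$ be an extension of $\Omega_n$ whose energy is within $1/n$ of the supremum over all extensions of $\Omega_n$. The inverse limit is ergodic, and all its extensions have the same energy as itself. Thus the functions $(\Phi_r\circ\mathbf h)^*$ do not change in any further extension. We replace $\Omega$ by this inverse limit, keeping $X$ and the $\tau_l$, and define $\rho$ for the new $\Omega$. Then \eqref{eq:rho} holds on $\Xi^2$ for \emph{every} extension $\Xi$ of $\Omega$, with $\omega,\omega'$ the images of $\xi,\xi'$.

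\emph{Second step: a kernel describing distant points of an orbit.} We construct an extension $\Xi$ and a Borel function $W\colon\Xi^2\to[-1,1]$ such that $\int W\,d\mu^2>\theta$ and, for each open set $O\subset\Y$,
\begin{equation}\label{eq:R}
(\ind_O\circ\mathbf h)^*>0\quad\text{almost everywhere on}\quad\big\{(\xi,\xi'):(W(T^u\xi,T^v\xi'))_{u,v}\in O\big\}.
\end{equation}

We use the regularity of Vapnik--Chervonenkis kernels; compare \cite{LS}. Fix $\omega$, $l$ and $r$, and let $n=\tau_l(\omega)$. Colour $\{1,\dots,n\}$ with $M_r=M(2^{-r})$ colours so that any two rows of the symmetric matrix $(h(T^i\omega,T^j\omega))$ with the same colour differ by at most $2^{-r}$ in mean. Let $c_r$ be the lexicographically first such colouring, extended by a constant to $\Z$. Let $w_r$ be the $M_r\times M_r$ matrix of averages over pairs of colour classes, with the value $0$ for empty classes. Averaging first the rows and then the columns gives
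\begin{equation}\label{eq:reg}
n^{-2}\sum_{i,j=1}^n\big|h(T^i\omega,T^j\omega)-w_r(c_r(i),c_r(j))\big|\leq2^{1-r}.
\end{equation}

Put $c=(c_r)$ and $w=(w_r)$. On the compact space $\hat\Omega=\Omega\times\prod_r\{1,\dots,M_r\}^\Z$, let $\hat T$ be the product of $T$ and the shifts. With $\omega,i,j$ chosen as in the definition of $\lambda_l$, let $\hat\rho$ be the weak limit along $\mathcal U$ of the law of
\[
(\zeta,\zeta',y,w)=\big(\hat T^i(\omega,c),\ \hat T^j(\omega,c),\ \mathbf h(T^i\omega,T^j\omega),\ w\big).
\]
It projects onto $\rho$. It is invariant under $\Z^2$, where the first generator moves $\zeta$ and the first index of $y$, the second generator moves $\zeta'$ and the second index, and $w$ is fixed. Write $\zeta=(\omega,c)$ and $\zeta'=(\omega',c')$. The following two properties hold $\hat\rho$-almost surely, the first by \eqref{eq:reg}:
\begin{enumerate}[label=(\alph*)]
\item $y_{00}=\lim_rw_r(c_r(0),c'_r(0))$;
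\item for each $O$ in a fixed countable base of $\Y$, if $y\in O$ then $\rho(y\in O\mid\omega,\omega')>0$.
\end{enumerate}
Here we fix Borel versions of the conditional probabilities. Almost every ergodic component of $\hat\rho$ satisfies (a) and (b) and projects onto the ergodic measure $\mu^2$. Since $\int y_{00}\,d\hat\rho=b_0$, we can choose such a component $\sigma$ with $\int y_{00}\,d\sigma>\theta$.

Under $\sigma$, the variable $w$ is constant, and the laws of $\zeta$ and $\zeta'$ are ergodic for $\hat T$. Moreover, $\zeta$ and $\zeta'$ are independent, as one sees by averaging $\int f(\zeta)g(\zeta')\,d\sigma$ along the first generator. By (a) and invariance, $y_{uv}=W(\hat T^u\zeta,\hat T^v\zeta')$ for a Borel function $W$.

Let $\Xi$ be a typical ergodic component of the relatively independent joining, over $\Omega$, of the laws of $\zeta$ and $\zeta'$. It extends both laws, and the two resulting maps to $\Omega$ agree. Lift $W$ to $\Xi^2$, using the first factor in the first variable and the second factor in the second variable. Then $\int W\,d\mu^2>\theta$, and \eqref{eq:R} follows from (b) and the first step.

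We shall also need the fact that $W$ inherits the entropy bound. Let $\mathcal M_n$ be the closure of the set of all matrices $(h(x_i,x'_j))_{i,j\leq n}$. We claim that
\begin{equation}\label{eq:matrices}
(W(\xi_i,\xi'_j))_{i,j\leq n}\in\mathcal M_n\qquad\mu^{2n}\text{-almost everywhere.}
\end{equation}
Let $\Psi$ denote the distance to $\mathcal M_n$. For any integers $u_i,v_j$, the array $\mathbf h$ never belongs to the open set $\{\Psi((y_{u_iv_j}))>0\}$. So \eqref{eq:R} gives
\[
\int\Psi\big((W(T^{u_i}\xi,T^{v_j}\xi'))_{i,j}\big)\,d\mu^2=0.
\]
The average of the left hand side over all $u_i,v_j\in\{1,\dots,L\}$ tends to $\int\Psi((W(\xi_i,\xi'_j)))\,d\mu^{2n}$ as $L\to\infty$. Indeed, this follows from Birkhoff's theorem if $W$ is a linear combination of indicators of rectangles, and both expressions are Lipschitz functions of $W\in L^1(\mu^2)$, uniformly in $L$. This proves \eqref{eq:matrices}.

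\emph{Third step: separation on a rectangle.} Let $W'(\xi,\xi')=W(\xi',\xi)$. The function $W+W'-2h$ has positive integral. Hence there are $a,b_1,b_2$ and $\eta>0$ such that $b:=(b_1+b_2)/2>a$ and
\[
D_0=\{W>b_1+\eta,\ W'>b_2+\eta,\ h<a-\eta\}
\]
has positive measure. We claim that there are sets $P,Q\subset\Xi$ of positive measure such that
\begin{equation}\label{eq:rect}
W>b_1,\quad W'>b_2,\quad h<a\qquad\text{almost everywhere on }P\times Q.
\end{equation}
This is akin to the bracketing theorems of \cite{AN2,vH}; we give a direct proof.

Let $D_1$ be the set where one of the inequalities in \eqref{eq:rect} fails. Suppose that it meets every rectangle of positive measure in a set of positive measure. Let $(m_{ij})$ be any $n\times n$ matrix of zeros and ones, let $f_{ij}$ be the indicator of $D_{m_{ij}}$, and consider
\begin{equation}\label{eq:sup}
\sup\ \sum_{i,j=1}^n\iint f_{ij}\,d\alpha_i\,d\beta_j,
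\end{equation}
the supremum being over probability measures $\alpha_i,\beta_j\ll\mu$. We use repeatedly that a set of positive measure in $\Xi^2$ fills an arbitrarily large proportion of some rectangle.

With all measures except $\alpha_i$ and $\beta_j$ fixed, the sum in \eqref{eq:sup} has the form
\[
\iint\big[f_{ij}(\xi,\xi')+g(\xi)+g'(\xi')\big]\,d\alpha_i(\xi)\,d\beta_j(\xi')
\]
with $g,g'$ bounded. Its supremum over $\alpha_i,\beta_j$ is the essential supremum of the integrand. This equals $1+\operatorname{ess\,sup}g+\operatorname{ess\,sup}g'$ both for $f_{ij}=\ind_{D_1}$ and for $f_{ij}=1$. We may therefore replace the functions $\ind_{D_1}$ by $1$, one after another, without changing \eqref{eq:sup}. Taking then all $\alpha_i$ equal and all $\beta_j$ equal, on a rectangle almost filled by $D_0$, we see that \eqref{eq:sup} equals $n^2$. In particular, the original sum exceeds $n^2-1$ for some choice of the measures. By the union bound,
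\[
\mu^{2n}\big((\xi_i,\xi'_j)\in D_{m_{ij}}\text{ for all }i,j\big)>0.
\]

By \eqref{eq:matrices} and the symmetry of $h$, we can choose such points for which the matrices of $W$, $W'$ and $h$ all belong to $\mathcal M_n$. The property defining tameness passes to the closure $\mathcal M_n$, as there are only finitely many partitions of the rows. With $\eps=\eta/7$ and $n>M(\eps)^3$, there are thus $i\neq i'$ such that the rows $i$ and $i'$ differ by at most $\eps$ in mean in each of the three matrices. But whenever $m_{ij}\neq m_{i'j}$, one of the three differences in column $j$ exceeds $\eta$. Take $n$ a power of two and $(m_{ij})$ derived from a Hadamard matrix, so that any two rows differ in half of the columns. We get $\eta/2\leq3\eps$, a contradiction. This proves \eqref{eq:rect}.

\emph{Fourth step: gluing.} By ergodicity, $P_0=P\cap T^{-d}Q$ has positive measure for some $d$. Let $\nu_0$ be the law of $(\xi,T^d\xi)$ under $\mu(\cdot\mid P_0)$. Put $\Lambda=\Xi^2$ and $e=\ind_{\{H\leq b\}}$. We check \eqref{eq:hyp} with $\delta=0$.

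Let $z=((p_i,q_i))_{i\leq N}$ and $z'=((p'_j,q'_j))_{j\leq N}$ be independent with law $\nu$. The pairs $(p_i,q'_j)$ and $(p'_j,q_i)$ have absolutely continuous laws on $P\times Q$. By \eqref{eq:rect}, almost surely,
\[
\tfrac12\big[W(p_i,q'_j)+W(q_i,p'_j)\big]>b\qquad\text{for all }i,j.
\]
The set $\Gamma_N$ is defined by the same strict inequalities with $h$ in place of $W$. For $z=T^t\xi$ and $z'=T^{t'}\xi'$, they describe an open subset of $\Y$ depending only on $t,t'$. So \eqref{eq:R} gives $\ind_{\Gamma_N}^*(z,z')>0$ almost surely.

Proposition~\ref{prop:glue} now gives an ergodic sequence with marginal $\nu_0$ on which $H>b$ at all pairs of distinct indices. Apply $X$ to both coordinates. The marginals of the resulting sequence are bounded by $F/\mu(P_0)$, and $h<a$ almost everywhere for their product, by \eqref{eq:rect}. This is (ii).
\end{proof}

Recall that a function is of Baire class one if it is a pointwise limit of continuous functions. Semicontinuous functions are examples.

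\begin{Corollary}\label{cor:baire}
Let $h$ be a tame kernel such that $h(x,\cdot)$ is of Baire class one for $F$-almost every $x$. Then $h$ obeys the ergodic theorem for $F$.
\end{Corollary}

\begin{proof}
Otherwise, take $(Z_i)$ as in Theorem~\ref{thm:tame}\,(ii), and let $L\subset S^2$ be the support of its marginal. Almost surely, $H(Z_0,\cdot)$ is of Baire class one on $L$. It is at most $a$ on a set of full measure, which is dense in $L$. It is at least $b$ on $\{Z_j:j\geq1\}$, which is dense in $L$ by ergodicity. So it has no point of continuity on $L$, contrary to Baire's theorem \cite[Theorem 24.14]{K}.
\end{proof}

\section{Examples showing the role of the entropy bound}

Write $x\sim y$ when two sequences differ in finitely many places. The points of almost every orbit of an adding machine are equivalent. Hence the kernel $\ind_{\{x\sim y\}}$ on $\{0,1\}^\N$ does not obey the ergodic theorem for the uniform law. It is positive semidefinite, and its sections are indicators of countable sets. So Baire class one cannot be replaced by class two in Corollary~\ref{cor:baire}. We now turn to kernels that are not tame.

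\subsection{Example 1: the correlation integral in a Hilbert space}

\begin{Proposition}
The kernel $h(x,y)=\ind_{\{\|x-y\|<\sqrt2\}}$ on $\ell^2$ fails to obey the ergodic theorem for some compactly supported $F$. However, it satisfies neither condition \textup{(ii)} of Theorem~\ref{thm:tame} nor the condition of Theorem~\ref{thm:general} with $\eps=0$.
\end{Proposition}

\begin{proof}
Let $T$ be the adding machine on $\prod_{n\geq1}\{0,\dots,4^n-1\}$. Put $X(s)=\sum_n2^{-n/2}e_{n,s_n}$, where $(e_{n,i})$ is orthonormal. Then $h(X(s),X(t))=1$ if and only if $s_n=t_n$ for some $n$. For $X_i=X\circ T^i$ we get $U_n=1$ almost surely, while $\theta\leq\sum_n4^{-n}=1/3$. The sections of $h$ and of each $h_k$ are lower semicontinuous, so the argument of Corollary~\ref{cor:baire} proves the second assertion.
\end{proof}

\subsection{Example 2: a failure that two maps cannot amplify}

If a tame kernel with values in $\{0,1\}$ fails to obey the ergodic theorem, Theorem~\ref{thm:tame} gives a sequence $(X_i,Y_i)$ with $|\Delta_n|\geq1/2$ for all $n$, in the notation of Lemma~\ref{lem:polar}. For general kernels, no positive constant can replace $1/2$. Thus condition (ii) need not hold even approximately, and the block averages of Theorem~\ref{thm:general} cannot be replaced by $H$. The construction adapts Todorcevic's colouring by oscillations \cite{To}.

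\begin{Proposition}
For each $r\geq1$, there is a $\{0,1\}$-valued kernel on $\{0,1\}^\N$ which does not obey the ergodic theorem for the uniform law, although $\limsup_n|\Delta_n|\leq2^{-r}$ for every stationary ergodic sequence $(X_i,Y_i)$, whatever its marginals.
\end{Proposition}

\begin{proof}
For $x\sim y$, let $o(x,y)$ be the number of changes of sign in the sequence $(x_n-y_n)$, with the zeros deleted. Let $h(x,y)=1$ if $x\sim y$ and $2^r$ divides $o(x,y)$, and let $h(x,y)=0$ otherwise. Then
\[
h=2^{-r}\ind_{\{x\sim y\}}+g,\qquad g=2^{-r}\sum_{\kappa^{2^r}=1,\ \kappa\neq1}g_\kappa,\qquad g_\kappa(x,y)=\kappa^{o(x,y)}\ind_{\{x\sim y\}}.
\]
It suffices to show that the real kernel $g$ obeys the ergodic theorem for every $F$. The first assertion then follows from the failure for $\ind_{\{x\sim y\}}$, and the second from Lemma~\ref{lem:polar} applied to $g$ and $F=(F_X+F_Y)/2$.

Suppose that $g$ fails, and take the setting of Subsection~\ref{sec:setting} for $\pm g$. We show that $g_\kappa^*=g_\kappa$ almost everywhere for each $\kappa$ in the sum. By \eqref{eq:star}, this gives the contradiction $b_0=\theta$.

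Let $N=\{(\omega,\omega'):X(\omega)\not\sim X(\omega')\}$. Since equivalence classes are countable, $X(\omega)$ and $X(\omega')$ are atoms of $F$ for almost every pair outside $N$. As $g_\kappa$ is constant on the corresponding rectangles, $g_\kappa^*=g_\kappa$ there. It remains to prove that $g_\kappa^*=0$ on $N$.

Let $R$ be the relation ``$\omega$ and $\omega'$ lie on one orbit and $X(\omega)\sim X(\omega')$''. If $P$ is $R$-invariant, then $g_\kappa^*=0$ on $P\times P^c$, because $\lambda_l$ is an orbit measure. Hence $g_\kappa^*$ vanishes outside the union of the squares $P^2$, where $P$ runs over the atoms of the $\sigma$-field of $R$-invariant sets.

Suppose that $g_\kappa^*$ does not vanish on $N\cap P^2$ for such an atom. Choose a disc $B\subset\mathbb C$, disjoint from its rotations by the nontrivial $2^r$-th roots of unity, such that $N\cap P^2\cap\{g_\kappa^*\in B\}$ has positive measure. This set fills more than half of a rectangle $C\times D\subset P^2$ on which the position and sign of the first nonzero term of $X(\omega)-X(\omega')$ are constant. Cutting the sides into small pieces, we may assume that $\mu(C)=\mu(D)$. By symmetry of $g_\kappa$ and $\lambda_l$, the set also fills more than half of $D\times C$.

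Since $R$ is ergodic on $P$, exhaustion gives a measure preserving bijection $\pi\colon C\to D$, modulo null sets, whose graph lies in $R$. The map $J(\omega,\omega')=(\pi\omega,\pi^{-1}\omega')$ sends $C\times D$ onto $D\times C$ and preserves the measure. Consequently,
\begin{equation}\label{eq:both}
g_\kappa^*\in B\quad\text{and}\quad g_\kappa^*\circ J\in B
\end{equation}
on a subset of $N\cap(C\times D)$ of positive measure.

Now $N\cap(C\times D)$ is covered by countably many subrectangles of $C\times D$, on each of which the following hold for some $u,v,q$:
\begin{itemize}
\item $J=T^u\times T^v$, and $J$ changes the digits of $X(\omega)$ and $X(\omega')$ only before position $q$;
\item the first $q$ digits of both sequences are constant, before and after applying $J$;
\item the two sequences differ at position $q$.
\end{itemize}
On such a rectangle, $J$ reverses the first nonzero sign and keeps the sign at position $q$. So it alters the number of sign changes up to position $q$ by a constant odd number $m$, and $g_\kappa\circ J=\kappa^mg_\kappa$ everywhere on the rectangle. By \eqref{eq:star}, $g_\kappa^*\circ J=\kappa^mg_\kappa^*$ almost everywhere on it. Since $\kappa^m\neq1$, this contradicts \eqref{eq:both}.
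\end{proof}

\end{document}
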